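# Quadratically Many Rows or Exponentially Large Labels: Lower Bounds for Signed $p$-adic Encodings of All-Different Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Baker compiles an all-different constraint on $n$ variables into a signed $p$-adic residual objective with $\binom n2$ interaction rows. For permutations he also gives a one-row encoding whose labels are powers of two. We prove that his compiler template admits no trade-off between the two. At every prime, and with arbitrary coefficients, signs, weights and unary terms, an encoding needs $\Omega(n^2)$ interaction rows unless its labels have diameter at least $2^n/(24n)$. With freely chosen labels, the optimal number of rows is $1$ for an alphabet of size $n$, $\Theta(n)$ for size $n+1$, and $\Theta(n^2)$ for every larger size. For list-colouring with maximum degree $\Delta$ and lists of size at least $6\Delta+20$, one row per edge is exactly optimal. The proofs use a weighted inequality for hyperplane covers of the permutations of a set.

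| Term | Meaning | Section |
|---|---|---|
| row; support | Equation $u^\top x=b$ with a real weight; the set $\{i:u_i\ne0\}$ | 2 |
| arrangement | Bijection from positions to labels | 2 |
| relation of length $r$ | Two disjoint $r$-sets of labels with equal sums, $r\ge1$ | 3.3 |
| test rectangle | Four assignments on which all unary terms cancel | 3.3 |
| sparse alphabet | Alphabet with no relation of length at most $330$ | 4.3 |

*Table 1. Vocabulary used below.*

## 1. Introduction

A signed $p$-adic residual objective is a sum of terms $\pm\gamma|u^\top x-b|_p$. Baker [3] turns finite-domain constraints into such objectives without introducing new variables. Unary wells pin each coordinate to its alphabet. On the resulting finite domain every other residual is required to be zero or a $p$-adic unit, so it acts as an indicator.

That paper contains two encodings of the all-different constraint. The pairwise encoding works on any alphabet and uses $\binom n2$ interaction rows. The powers-of-two encoding uses one sum row, but its labels are exponentially large and there must be exactly $n$ of them. For Sudoku the two row counts are $810$ and $27$.

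One might expect intermediate encodings, in which moderately large labels save a large factor in rows. One might also expect large labels to help when a few values are left unused. We show that the first expectation is false, and that the second fails once two values are unused.

Our results are as follows.

- **No trade-off.** Every alphabet of diameter less than $2^n/(24n)$ needs $\Omega(n^2)$ rows. One row suffices at diameter $2^{n-1}-1$, so this threshold is sharp up to a factor $O(n)$ (Theorem 2).
- **Spare values.** Table 2 gives the order of the optimal row count for every alphabet size (Lemma 1 and Theorem 2).
- **Exact optimality.** When lists have size at least $6\Delta+20$, not one row of Baker's list-colouring encoding can be saved (Theorem 3). In particular, all-different needs exactly $\binom n2$ rows on any alphabet of size at least $6n+14$.
- **A covering inequality.** If hyperplanes with normals $v_k$ cover all permutations of a set of reals, then $\sum_k 2/(d(v_k)+2)\ge1$, where $d(v)$ counts pairs of unequal entries of $v$ (Theorem 1).

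| Alphabet size | Best choice of labels | Any labels of diameter below $2^n/(24n)$ |
|---|---|---|
| $n$ | $1$ | $\Theta(n^2)$ |
| $n+1$ | $\Theta(n)$ | $\Theta(n^2)$ |
| at least $n+2$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

*Table 2. Least number of interaction rows for all-different on $n$ variables.*

The difficulty is that one row may involve every variable. The powers-of-two example shows that such a row can do the work of all $\binom n2$ pairs, so counting pairs proves nothing. The weights are also unrestricted, so the argument must use exact cancellation.

Section 2 fixes the model, and Section 3 introduces the basic obstruction through examples. Section 4 proves the general bound. Sections 5 and 6 treat list-colouring and Sudoku. Section 7 examines the hypotheses, and Section 8 describes earlier work. The appendix proves three probabilistic lemmas.

## 2. Preliminaries

Let $D=\prod_{i=1}^nD_i$, where each $D_i\subset\mathbb Z$ is finite and nonempty. The template of [3, Theorem 1] is

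$$
\sum_i\lambda_i\sum_{a\in D_i}|x_i-a|_p+\sum_\ell\sigma_\ell\gamma_\ell|u_\ell^\top x-b_\ell|_p,\qquad x\in\mathbb Z_p^n,
$$

with integer data $u_\ell,b_\ell$, signs $\sigma_\ell$ and weights $\gamma_\ell>0$. It has three hypotheses:

1. The elements of each $D_i$ are distinct modulo $p$.
2. Each $\lambda_i$ exceeds the sum of the $\gamma_\ell$ over rows involving $x_i$.
3. On $D$, each residual $u_\ell^\top x-b_\ell$ is zero or a unit.

Under these hypotheses, the global minimisers are the minimisers on $D$. This lets us remove the prime from the problem.

**Definition 1 (Encoding).** An *indicator objective with $m$ rows* is a function

$$
F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{\ell=1}^m w_\ell\,\mathbf 1[u_\ell^\top x=b_\ell],\qquad x\in D,
$$

where $f_i:D_i\to\mathbb R$, $w_\ell\in\mathbb R$, $u_\ell\in\mathbb Z^n$ and $b_\ell\in\mathbb Z$ are arbitrary. It *encodes* its set of minimisers.

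For $n\ge2$ and a finite $A\subset\mathbb Z$ with $|A|\ge n$, let $\rho(n,A)$ be the least number of rows in an encoding of the tuples in $A^n$ with pairwise distinct entries.

A zero-or-unit residual $r$ satisfies $|r|_p=1-\mathbf 1[r=0]$. Thus a template objective with $m$ non-unary rows restricts on $D$ to an indicator objective with $m$ rows. Lower bounds for Definition 1 therefore hold at every prime. They also hold for the discrete-metric variant in [3].

Conversely, take an indicator objective and a prime larger than the absolute values of all its residuals and all label differences. Each $f_i$ is, up to a constant, a signed combination of the terms $|x_i-a|_p$. Adding heavy wells gives a template objective with the same minimisers. Hence $\rho$ is exactly the least number of non-unary rows the template can achieve.

Restricting an encoding gives

$$
\rho(n,A')\le\rho(n,A)\qquad\text{if }A'\subseteq A,\ |A'|\ge n. \tag{1}
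$$

We write $\operatorname{diam}A=\max A-\min A$. An *arrangement* of a set $B$ is a bijection from a set of $|B|$ positions to $B$, regarded as a vector.

Suppose all points under consideration have coordinate sum $\sigma$. To *normalise* an equation $u^\top x=b$ is to replace $(u,b)$ by $(u-t\mathbf 1,\,b-t\sigma)$, where $t$ is a most frequent entry of $u$. This does not change its solutions among those points. If a normalised $u\in\mathbb Z^n$ has support of size $s$, then no value occurs in $u$ more than $n-s$ times, and no nonzero value occurs more than $n/2$ times.

## 3. Worked examples

### 3.1 Powers of two

The pairwise rows $x_i-x_j=0$ give $\rho(n,A)\le\binom n2$. The sum row of [3, Appendix D] extends to larger alphabets as follows.

**Lemma 1 (Sum rows).** If $A=\{1,2,4,\dots,2^{q-1}\}$ and $q\ge n$, then $\rho(n,A)\le\binom qn$.

*Proof.* A sum of $n$ powers of two has $n$ ones in its binary expansion if the powers are distinct, and fewer otherwise. For each $n$-subset $S\subseteq A$, take the row $\sum_i x_i=\sum_{a\in S}a$ with weight $-1$. A tuple with distinct entries satisfies exactly one row, and any other tuple satisfies none. ∎

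This gives one row for $q=n$ and $n+1$ rows for $q=n+1$.

### 3.2 Four digits

Take $n=4$ and $A=\{1,2,3,4\}$. The identity $1+4=2+3$ produces Table 3.

| Sign | $x_1$ | $x_2$ | $x_3$ | $x_4$ | Sum | All different? |
|---|---|---|---|---|---|---|
| $+$ | 1 | 4 | 1 | 4 | 10 | no |
| $-$ | 1 | 4 | 2 | 3 | 10 | yes |
| $-$ | 2 | 3 | 1 | 4 | 10 | yes |
| $+$ | 2 | 3 | 2 | 3 | 10 | no |

*Table 3. Four assignments on which unary terms and sum rows cancel.*

For a correct encoding, the signed total of the four losses is positive. Unary terms and sum rows contribute zero to this total. So does any row supported within $\{1,2\}$ or within $\{3,4\}$. Some other row must therefore be satisfied by one of the four assignments.

### 3.3 General rectangles

Let $I,J$ be disjoint sets of positions. A *rectangle* consists of four points $x^{\alpha\beta}\in D$, for $\alpha,\beta\in\{0,1\}$. They agree outside $I\cup J$, their restriction to $I$ depends only on $\alpha$, and their restriction to $J$ depends only on $\beta$. It is a *test rectangle* for $S\subseteq D$ if $x^{01},x^{10}\in S$ and $x^{00}\notin S$.

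**Lemma 2 (Rectangle lemma).** For every encoding of $S$ and every test rectangle, some row has support meeting both $I$ and $J$ and is satisfied at a corner. If the corners have equal coordinate sums, the same holds for the normalised rows.

*Proof.* Since $x^{01},x^{10}$ are minimisers and $x^{00}$ is not,

$$
F(x^{00})-F(x^{01})-F(x^{10})+F(x^{11})>0.
$$

A term that does not involve both $I$ and $J$ cancels in this expression. A row satisfied at no corner contributes zero. When the coordinate sums agree, normalising changes no value at a corner. ∎

We use two kinds of test rectangle. Both start from an arrangement $y$ of $A$.

**Pair rectangles.** Fix distinct $i,j\le n$. Put $x_k=y_k$ for the other $k\le n$, and let $x_i,x_j$ range independently over $\{y_i,y_j\}$. Here $I=\{i\}$ and $J=\{j\}$. At each corner, a row $u^\top x=b$ becomes an equation $v^\top y=b$ with

$$
v_k=u_k\quad(k\le n,\ k\ne i,j),\qquad v_k=0\quad(n<k\le|A|). \tag{2}
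$$

**Relation rectangles.** A *relation of length $r\ge1$* is a pair of disjoint $r$-subsets $P,Q\subseteq A$ with equal sums. Suppose $|A|=n$, and fix a bijection between $P$ and $Q$. Define three maps on $A$, each fixing all labels not mentioned:

- $\tau$ exchanges corresponding labels of $P$ and $Q$;
- $\varphi_P$ sends each label of $Q$ to its partner in $P$;
- $\varphi_Q$ sends each label of $P$ to its partner in $Q$.

The points $\varphi_Py,\ y,\ \tau y,\ \varphi_Qy$ form a test rectangle with $I=y^{-1}(P)$ and $J=y^{-1}(Q)$. Its corners have equal coordinate sums. Each map in $\Phi=\{\varphi_P,\mathrm{id},\tau,\varphi_Q\}$ is at most two-to-one.

## 4. A general lower bound

We separate two kinds of alphabet. If there is a short relation, Lemma 2 yields a hyperplane cover of the arrangements of the remaining labels, and we bound such covers by a degree argument. If there is none, equations with large support are rarely satisfied, and we argue probabilistically.

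### 4.1 A covering inequality

For $v\in\mathbb R^N$, put $d(v)=|\{(i,j):i<j,\ v_i\ne v_j\}|$. In this subsection $B$ is any set of $N$ distinct reals.

**Lemma 3 (Degree bound).** Let $R$ be a real polynomial that is nonzero at an arrangement $z$ of $B$. Suppose $R$ vanishes at every arrangement $y$ with $v^\top y\ne v^\top z$. Then $\deg R\ge d(v)/2$.

*Proof.* Let $k$ be the number of pairs $i<j$ with $(v_i-v_j)(z_i-z_j)<0$. Replacing $v$ by $-v$ if necessary, assume $k\ge d(v)/2$. Renumber the positions so that $v$ is nondecreasing and $z$ increases on each block where $v$ is constant. The $k$ pairs are then exactly the inversions of $z$.

Let $e$ be the increasing arrangement, and let $s_i$ exchange positions $i$ and $i+1$. Choose a reduced expression $z=es_{i_1}\cdots s_{i_k}$. The divided difference

$$
(\partial_iR)(y)=\frac{R(y)-R(ys_i)}{y_i-y_{i+1}}
$$

maps polynomials to polynomials and lowers degree. Expanding $(\partial_{i_1}\cdots\partial_{i_k}R)(e)$ gives one term for each subword of $s_{i_1}\cdots s_{i_k}$. That term is a nonzero scalar times the value of $R$ at the arrangement given by the subword.

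We use the subword property of the Bruhat order [5, Section 2.1 and Theorem 2.2.2]. It says that the arrangement given by a proper subword is reached from $z$ by a nonempty sequence of exchanges, each swapping entries $y_i>y_j$ with $i<j$.

Such an exchange changes $v^\top y$ by $(v_j-v_i)(y_i-y_j)\ge0$. The first change is strictly positive, because every inversion of $z$ has $v_i<v_j$. So $R$ vanishes at every proper subword, and only the term containing $R(z)$ survives. The $k$-fold divided difference is therefore nonzero, and $\deg R\ge k$. ∎

**Theorem 1 (Weighted covers of arrangements).** If every arrangement of $B$ satisfies at least one of the equations $v_k^\top y=b_k$, $1\le k\le K$, then

$$
\sum_{k=1}^K\frac{2}{d(v_k)+2}\ge1.
$$

*Proof.* Order the equations by nondecreasing $d(v_k)$. Let $k$ be least such that the first $k$ equations cover all arrangements. The polynomial $R=\prod_{j<k}(v_j^\top y-b_j)$ is nonzero at some arrangement, and every arrangement at which it is nonzero satisfies equation $k$. Lemma 3 gives $k-1\ge d(v_k)/2$. Each of the first $k$ summands is therefore at least $1/k$. ∎

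The cover by the equations $y_1=a$, for $a\in B$, shows that the inequality is sharp up to a factor two.

### 4.2 Short relations and one spare value

**Lemma 4 (Short relations).** If $|A|=n$ and $A$ has a relation of length $r$, then $\rho(n,A)\ge n^2/(256r^4)$.

*Proof.* Take an encoding with $m$ rows and normalise them. Place the labels of the relation $(P,Q)$ at uniformly random distinct positions. Let $I$ and $J$ be the positions of $P$ and $Q$.

Every arrangement of $A\setminus(P\cup Q)$ on the other positions gives a relation rectangle. A row whose support meets both $I$ and $J$ gives four equations in that arrangement, one for each corner. Their common normal $v$ is the restriction of $u$ to the complement of $I\cup J$. By Lemma 2 these equations form a cover. By Theorem 1 their weights $2/(d(v)+2)$ total at least $1$, for every placement.

We bound the expected contribution of a row with support size $s$. The probability that its support meets both $I$ and $J$ is at most $r^2s^2/n^2$.

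If $s<8r$, each of the four weights is at most $1$. The expected contribution is then at most $256r^4/n^2$.

Suppose $s\ge8r$. Each entry of the normalised vector $u$ differs from at least $s$ others, so $d(u)\ge sn/2$. Deleting $2r$ positions gives $d(v)\ge sn/2-2rn\ge sn/4$. The expected contribution is at most

$$
4\cdot\frac{r^2s^2}{n^2}\cdot\frac8{sn}\le\frac{32r^2}{n^2}.
$$

Summing over rows gives $1\le256r^4m/n^2$. ∎

In particular, $\rho(n,\{1,\dots,q\})\ge n^2/4096$ whenever $q\ge n\ge4$.

**Lemma 5 (One spare value).** If $|A|=n+1$, then $\rho(n,A)\ge(n+2)/8$.

*Proof.* If every pair of positions is the support of a row, then $m\ge\binom n2\ge(n+2)/8$. Otherwise choose a pair $\{i,j\}$ that is not, and consider its pair rectangles.

Every row involving both $i$ and $j$ has a third nonzero coefficient. By (2), its four corner equations have nonconstant normals $v\in\mathbb Z^{n+1}$, so $d(v)\ge n$. These equations cover all arrangements by Lemma 2. Theorem 1 gives $8m/(n+2)\ge1$. ∎

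### 4.3 Sparse alphabets

Fix the constants

$$
h=330,\qquad \eta=\frac{4^{-3h}}{100},\qquad \varepsilon=\frac{\eta}{20h}.
$$

They have not been optimised. Call $A$ *sparse* if it has no relation of length at most $h$. Below, "large" means larger than an absolute constant.

Consider arrangements $y:V\to B$ with $|V|=|B|=N$, and let $\mu$ be the uniform measure on them. A *pattern of size $k$* is an injective assignment of labels to $k$ positions. We identify it with the event that $y$ extends it. A random arrangement is *spread* if every pattern $C$ of size $k$ has probability at most $4^k\mu(C)$.

Let $M$ be a matching on $V$. A random arrangement is *$M$-invariant* if its law is unchanged by exchanging the two entries of any pair in $M$. Put $L=\lceil8\log_2N\rceil$. We say that $M$ *splits* $v\in\mathbb Z^V$ if either $|\operatorname{supp}v|\le20L$, or at least $L$ pairs $\{i,j\}\in M$ have $v_i\ne v_j$.

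The next three lemmas are proved in Appendix A.

**Lemma 6 (A common matching).** Let $N$ be large. Take at most $N^3$ vectors in $\mathbb Z^V$, in none of which a nonzero value occurs more than $0.6N$ times. Then some matching splits them all.

**Lemma 7 (Wide equations are unlikely).** Let $A$ be sparse, let $B\subseteq A$ have large size $N\ge|A|/2$, and let $\varphi:B\to A$ be at most two-to-one. Let $y$ be a spread, $M$-invariant random arrangement of $B$. If $|\operatorname{supp}v|\ge2h$ and $M$ splits $v$, then for every integer $b$,

$$
\Pr\Big[\sum_{i\in V}v_i\varphi(y_i)=b\Big]\le N^{-3}.
$$

**Lemma 8 (Avoiding patterns).** Let $\mathcal E$ be a family of nonempty patterns of size at most $t$. Suppose that, for each position and for each label, the sum of $\mu(E)$ over the patterns $E\in\mathcal E$ involving it is at most $4^{-t}/2$. Then some arrangement avoids every pattern in $\mathcal E$, and the uniform distribution on such arrangements is spread.

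We apply them first to pair rectangles.

**Lemma 9 (Two spare values).** If $n$ is large and $A$ is sparse with $|A|=n+2$, then $\rho(n,A)>\varepsilon n^2$.

*Proof.* Suppose an encoding has $m\le\varepsilon n^2$ rows. The supports of size at most $2h+1$ together contain at most $3h^2m<\binom n2$ pairs. Choose a pair $\{i,j\}$ contained in none of them. Form its pair rectangle from a uniformly random arrangement $y$ of $A$, and put $N=n+2$.

Take a row involving $i$ and $j$, and one of its corner equations $v^\top y=b$. By (2), $v$ has at least $2h$ nonzero entries and $v_{n+1}=v_{n+2}=0$. Normalise this equation, obtaining the normal $v'=v-t\mathbf 1$.

If $|\operatorname{supp}v'|\ge2h$, Lemma 6 gives a matching that splits $v'$. The uniform arrangement is spread and invariant under every matching. By Lemma 7, the equation holds with probability at most $N^{-3}$.

Otherwise $t\ne0$, and $v'_{n+1}=v'_{n+2}=-t$. Condition on the entries of $y$ at the other positions of $\operatorname{supp}v'$. The equation then prescribes $y_{n+1}+y_{n+2}$. Since $A$ has no relation of length two, at most two ordered pairs of distinct labels have that sum. The probability is at most $2/(N-2h)^2$.

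In both cases the probability is at most $3/n^2$. So the probability that some row involving $i$ and $j$ is satisfied at some corner is at most $12\varepsilon<1$. This contradicts Lemma 2. ∎

Lemma 4 is useless when the relation has linear length. In that case $I\cup J$ is too large to be placed away from the rows of small support. We instead arrange the labels so that those rows are not satisfied, while keeping enough randomness to handle all other rows.

**Lemma 10 (Long relations).** Let $n$ be large and let $A$ be sparse with $|A|=n$. If $A$ has a relation $(P,Q)$ of length at most $n/3$, then $\rho(n,A)>\varepsilon n^2$.

*Proof.* Suppose an encoding has $m\le\varepsilon n^2$ rows, and normalise them.

*Step 1: freeze busy positions.* Start with $V=\{1,\dots,n\}$. The *width* of a row is $|\operatorname{supp}u\cap V|$. A row is *narrow* if its width lies in $[2,2h)$, and *wide* if its width is at least $2h$.

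While some position of $V$ lies in the supports of more than $\eta n$ narrow rows, delete it from $V$. A row loses a position while narrow at most $2h$ times. So there are at most $2hm/(\eta n)\le n/10$ deletions, and finally $N=|V|\ge0.9n$.

Give the deleted positions distinct labels outside $P\cup Q$. At least $n/3$ such labels are available. Let $B$ be the set of unused labels.

Every arrangement $y:V\to B$ now gives a relation rectangle with $I,J\subseteq V$. At its corners, a row becomes the four equations

$$
\sum_{i\in V}u_i\varphi(y_i)=b',\qquad\varphi\in\Phi. \tag{3}
$$

A row of width at most one cannot meet both $I$ and $J$. To contradict Lemma 2, it suffices to find $y$ satisfying none of the equations (3) from narrow or wide rows.

*Step 2: choose a matching.* In a normalised row, no nonzero value occurs more than $n/2\le0.6N$ times. By Lemma 6, some matching $M$ on $V$ splits $u|_V$ for every wide row.

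*Step 3: avoid the narrow rows.* Take the equations (3) from narrow rows, together with all their images under exchanges of any set of pairs in $M$. Each row produces at most $4\cdot4^h$ equations. Each equation has between $2$ and $2h$ nonzero coefficients. Let $\mathcal E$ consist of the patterns that are defined on the support of one of these equations and solve it.

Once all but one of the entries in such an equation are fixed, at most two labels solve it. Its patterns therefore have total measure at most $2/(N-2h)\le3/n$.

A position appears in an equation only if it or its $M$-partner appears in the original row. Hence it appears in at most $8\cdot4^h\eta n$ equations. The patterns involving it have total measure at most $24\cdot4^h\eta$.

Now fix a label and one equation. The label occupies a given position with probability $1/N$. At least one other position remains in the support, so the conditional probability of the equation is at most $3/n$. The patterns of this equation that involve the label thus have total measure at most $2h\cdot3/(Nn)\le7h/n^2$. Summing over equations gives at most $28h4^h\varepsilon\le2\cdot4^h\eta$.

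Both totals are below $4^{-2h}/2$. By Lemma 8, the set $\Omega$ of arrangements avoiding $\mathcal E$ is nonempty, and its uniform distribution is spread. This distribution is also $M$-invariant, because the family of equations is closed under the exchanges.

*Step 4: avoid the wide rows.* Choose $y$ uniformly from $\Omega$. By Lemma 7, the probability that it satisfies an equation (3) from some wide row is at most $4mN^{-3}<1$. The required arrangement exists. ∎

### 4.4 The row count

It remains to find a relation of length at most $n/3$.

**Lemma 11 (Small labels force a relation).** If $|A|=n\ge2$ and $\operatorname{diam}A<2^n/(24n)$, then $A$ has a relation of length at most $n/3$.

*Proof.* Put $W=\operatorname{diam}A\ge1$ and $a_0=(\min A+\max A)/2$. For a uniformly random $S\subseteq A$, let $X=|S|$ and $Y=\sum_{a\in S}(a-a_0)$. Then $\operatorname{Var}X=n/4$ and $\operatorname{Var}Y\le nW^2/16$. By Chebyshev's inequality, at least $2^{n-1}$ subsets satisfy both

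$$
|X-\mathbb EX|\le\sqrt n,\qquad|Y-\mathbb EY|\le W\sqrt n/2.
$$

For fixed $X$, the values of $Y$ differ by integers. These subsets therefore give at most $(2\sqrt n+1)(W\sqrt n+1)\le6nW<2^{n-2}$ pairs $(X,Y)$. So three distinct subsets have the same size and the same sum.

Each label lies in at most two of their three pairwise symmetric differences. Two of the subsets, say $S$ and $S'$, thus satisfy $|S\triangle S'|\le2n/3$. Take $P=S\setminus S'$ and $Q=S'\setminus S$. ∎

**Theorem 2 (Rows versus labels).** There is an absolute constant $c>0$ with the following property. Let $n\ge2$, and let $A\subset\mathbb Z$ be finite with $|A|\ge n$. If

$$
|A|\ge n+2\qquad\text{or}\qquad\operatorname{diam}A<\frac{2^n}{24n},
$$

then $cn^2\le\rho(n,A)\le\binom n2$. Moreover,

$$
\min_{|A|=n}\rho(n,A)=1,\qquad\frac{n+2}8\le\min_{|A|=n+1}\rho(n,A)\le n+1.
$$

*Proof.* Lemma 2, applied to a pair rectangle, shows that $\rho(n,A)\ge1$. The last two statements now follow from Lemmas 1 and 5. For the first, we may decrease $c$ and assume that $n$ is large.

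If $A$ is not sparse, choose $n$ labels containing a relation of length at most $h$. Then (1) and Lemma 4 give $\rho(n,A)\ge n^2/(256h^4)$.

If $A$ is sparse, so are its subsets. When $|A|\ge n+2$, apply Lemma 9 to any $n+2$ labels. When $\operatorname{diam}A<2^n/(24n)$, apply Lemmas 11 and 10 to any $n$ labels. In both cases (1) gives $\rho(n,A)>\varepsilon n^2$. ∎

## 5. Exact optimality for list-colouring

With longer lists, the constant factor can be removed, for every constraint graph. An edge whose two lists are disjoint imposes no constraint, so we exclude such edges.

**Theorem 3 (One row per edge is optimal).** Let $G$ be a graph with edge set $E$ and maximum degree $\Delta$. Give each vertex a finite list $D_i\subset\mathbb Z$ with $|D_i|\ge6\Delta+20$, such that adjacent lists intersect. The least number of rows in an encoding of the proper list-colourings is $|E|$. In every encoding with $|E|$ rows, the supports are exactly the edges.

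*Proof.* The rows $x_i-x_j=0$ of [3] attain $|E|$. For the lower bound we use the Alon–Füredi theorem [2]: a polynomial vanishing at all points of a finite box $\prod_lS_l$ except exactly one has degree at least $\sum_l(|S_l|-1)$.

Fix an encoding, and let $s_\ell$ be the support size of row $\ell$. Let $E'$ be the set of edges that are not the support of a row. We claim that every $\{i,j\}\in E'$ satisfies

$$
\sum_{\ell:\ i,j\in\operatorname{supp}u_\ell}\frac1{s_\ell-2}>\frac\Delta2+2. \tag{4}
$$

Choose $a\in D_i\cap D_j$, $a'\in D_i\setminus\{a\}$ and $a''\in D_j\setminus\{a\}$. Delete these colours from all other lists, leaving lists $D_l'$ of size at least $6\Delta+17$. Let $Y$ be the set of proper colourings of $G-\{i,j\}$ from these lists. It is nonempty by greedy colouring.

Each $y\in Y$ gives a test rectangle, with $x_i\in\{a,a'\}$ and $x_j\in\{a,a''\}$. By Lemma 2, $Y$ is covered by the corner equations of the rows involving $i$ and $j$. Row $\ell$ supplies four equations, each with $s_\ell-2\ge1$ nonzero coefficients.

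Order these equations by support size, and let $k$ be least such that the first $k$ cover $Y$. Write equation $k$ as $v^\top y=b$, with support $T$ of size $t$. Let $R$ be the product of the first $k-1$ residuals and of the differences $y_l-y_{l'}$ over all edges of $G-\{i,j\}$. Then $R(z)\ne0$ for some $z\in Y$. Every point of $\prod_lD_l'$ where $R\ne0$ satisfies $v^\top y=b$.

Fix the coordinates outside $T$ to those of $z$. The resulting polynomial has degree at most $k-1+\Delta t$. For $l\in T$, put

$$
S_l^\pm=\{g\in D_l':\ \pm v_l(g-z_l)\ge0\}.
$$

We have $(|S_l^+|-1)+(|S_l^-|-1)\ge6\Delta+16$. So one choice of sign, common to all $l$, gives $\sum_{l\in T}(|S_l^\pm|-1)\ge(3\Delta+8)t$. In that box, $z|_T$ is the only solution of $v^\top y=b$, and hence the only point where $R$ is nonzero.

The Alon–Füredi theorem gives $k>(2\Delta+8)t$. The reciprocals of the first $k$ support sizes therefore total more than $2\Delta+8$. Dividing by four proves (4).

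Next, a set of $s\ge3$ vertices spans at most $(s-2)(\Delta/2+2)$ edges. Indeed,

$$
\frac{\binom s2}{s-2}=\frac{s+1}2+\frac1{s-2}\le\frac\Delta2+2\quad(s\le\Delta+1),
$$

$$
\frac{s\Delta/2}{s-2}=\frac\Delta2+\frac\Delta{s-2}\le\frac\Delta2+1\quad(s\ge\Delta+2).
$$

If $E'\ne\emptyset$, summing (4) over $E'$ shows that more than $|E'|$ rows have support size at least three. The other edges account for at least $|E|-|E'|$ further rows, so there are more than $|E|$ rows in all. If $E'=\emptyset$, every edge is the support of a row. Both assertions follow. ∎

Some condition on list size is necessary. By Lemma 1, the graph $K_n$ with suitable lists of size $\Delta+2$ needs only $n+1$ rows.

## 6. Sudoku as an application

**Corollary 4 (Few Sudoku rows require large labels).** Let $N\ge4$ be a square, and let $A$ consist of $N$ integers with $\operatorname{diam}A<2^N/(24N)$. Every encoding of the solved $N\times N$ Sudoku grids over $A$ has at least $cN^2$ rows.

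*Proof.* Fix a solved grid $g$ with symbols $1,\dots,N$, and substitute $x_i=y_{g(i)}$ in every cell $i$. The resulting grid is solved exactly when $y\in A^N$ has distinct entries. The substitution preserves the form of Definition 1 and adds no rows. Apply Theorem 2. ∎

Powers of two need only $3N$ rows. Corollary 4 shows that this economy forces exponentially large labels, whatever rows are chosen.

## 7. Scope of the bounds

**Unary rows.** We count only interaction rows, as in the comparison between $810$ and $27$ in [3]. Wells are shared by all constraints on a variable, whereas interaction rows are paid for each constraint. Allowing arbitrary unary terms for free makes the lower bounds stronger.

**Auxiliary variables.** The restriction to the original variables is essential. Let $q=|A|$, and take a sorting network with $O(q\log q)$ comparators [1]. Its inputs are $x_1,\dots,x_n$ and $q-n$ new variables. Its internal wires are further variables over $A$, and its outputs are fixed to the sorted labels. Charge a comparator with inputs $y,y'$ and outputs $z,z'$ the amount

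$$
\mathbf 1[z\ne y]+\mathbf 1[z\ne y']-\mathbf 1[y\ne y']+\mathbf 1[z+z'\ne y+y'].
$$

This is nonnegative, and it vanishes exactly when $(z,z')$ is a reordering of $(y,y')$. A tuple $x$ therefore extends to a point of loss zero exactly when its entries are distinct. On the digits $1,\dots,n$, auxiliary variables thus reduce the count from $\Theta(n^2)$ to $O(n\log n)$.

**Other valuations.** Our proofs use the template's zero-or-unit hypothesis. They do not cover arbitrary rows whose residuals take intermediate valuations on $D$. However, when $|A|=n$, Lemmas 4 and 10 remain valid if any function of $\sum_ix_i$ is added to the objective, because it cancels on every relation rectangle. This includes sum rows at any prime, such as those tested in [3, Appendix D].

## 8. Related work

The model and both basic encodings are due to Baker [3]. Mihara [15] proves a forcing theorem for positive objectives at every prime. We know of no earlier lower bound on the number of interaction rows in this model.

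Fonollosa [9] and Genkin [10] study labels in finite abelian groups for which a single sum equation certifies a permutation. Theorem 2 shows that, over the integers, exponential labels remain necessary with $o(n^2)$ arbitrary weighted equations. Demoen and García de la Banda [6] study which of the given Sudoku disequalities can be deleted, without allowing new rows. Kaibel and Weltge [13] prove lower bounds for a different model without auxiliary variables, namely systems of linear inequalities, including one for a binary all-different constraint.

Hegedüs and Károlyi [12] show that covering all arrangements but one takes $\binom N2$ hyperplanes. Full covers of the standard permutohedron take at least $N-1$ nontrivial hyperplanes; see Kong and Zeng [14] and Pawlowski [16], whose argument uses the Bruhat order. Theorem 1 weights each hyperplane according to its normal, which is what yields quadratic bounds for full covers. Divided differences along reduced words come from Bernstein, Gelfand and Gelfand [4]. Passing to a monotone half of a box before applying the Alon–Füredi theorem is an idea used by Linial and Radhakrishnan [20] and by Sauermann and Xu [19]. We use it in Theorem 3, and Lemma 3 is its analogue for permutations.

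Lemma 8 is a form of the Erdős–Spencer local lemma [8], with the distributional conclusion emphasised by Haeupler, Saha and Srinivasan [11]. Lemma 12 below is a standard type of estimate, going back to Ruzsa [18]. Neither is claimed as new. Disjoint exchanges are a familiar way to produce subset sums from permutations; see, for example, Pohoata [17]. Lemma 11 adapts the Erdős–Moser variance argument for distinct subset sums [7].

## 9. Conclusion

Within the signed compiler template, the pairwise encoding is optimal up to a constant factor unless the labels are exponentially large and at most one value is spare. In that remaining regime, powers of two achieve the best possible order of rows. Their diameter is within a factor $O(n)$ of what any subquadratic encoding requires.

For long lists the pairwise encoding is exactly optimal. For a whole $N\times N$ Sudoku on ordinary digits, a gap remains between our $\Omega(N^2)$ bound and the $\Theta(N^3)$ pairwise rows. The asymptotic bounds do not determine the minimum for the $9\times9$ grid.

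## Appendix A. Probabilistic details

### A.1 Proof of Lemma 6

Choose a uniformly random perfect matching. If $N$ is odd, first add a dummy position, and discard its pair afterwards.

Fix $v$ with $|\operatorname{supp}v|>20L$. Repeat the following $10L$ times: choose a support position whose partner is not yet known, and reveal that partner. At each step there are at most $N$ candidates. At least $0.4N-20L$ of them are real positions with a different entry of $v$. So each step gives an unequal pair with conditional probability at least $1/3$.

By Hoeffding's inequality, the probability of fewer than $L$ successes is at most $\exp(-20L(7/30)^2)\le e^{-L}\le N^{-8}$. A union bound over the vectors finishes the proof. ∎

### A.2 Proof of Lemma 7

**Lemma 12 (Few solutions).** Let $A$ be sparse and of large size $q$. For nonzero integers $c_1,\dots,c_{2h}$ and an integer $b$, the equation $\sum_kc_ka_k=b$ has at most $4\,h!\,q^h$ solutions in $A^{2h}$.

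*Proof.* On $[0,1]$, put $f(\theta)=\sum_{a\in A}e^{2\pi\mathrm ia\theta}$ and $Z=\|f\|_{2h}\ge\|f\|_2=\sqrt q$. Dilating $\theta$ by a nonzero integer preserves all norms of $f$. By orthogonality and Hölder's inequality, the number of solutions is at most $Z^{2h}$.

Let $g(\theta)$ be the sum of $e^{2\pi\mathrm i(a_1+\dots+a_h)\theta}$ over ordered tuples of distinct labels. Distinct $h$-subsets of a sparse set have distinct sums, so

$$
\|g\|_2^2=(h!)^2\binom qh\le h!\,q^h.
$$

The expansion of an elementary symmetric polynomial in power sums gives

$$
g(\theta)=\sum_{\pi\in S_h}\operatorname{sgn}(\pi)\prod_{C\text{ a cycle of }\pi}f(|C|\theta).
$$

The identity permutation contributes $f^h$. Every other term has at most $h-1$ factors, so Hölder's inequality bounds its $L^2$ norm by $Z^{h-1}$. Hence

$$
Z^h\le\sqrt{h!\,q^h}+h!\,Z^{h-1}.
$$

For large $q$ we have $Z\ge2\,h!$, and so $Z^{2h}\le4\,h!\,q^h$. ∎

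We now prove Lemma 7. First consider any equation $\sum_i v_i\varphi(y_i)=b$ whose support size $k$ lies in $[2h,20L]$.

Under $\mu$, condition on $k-2h$ of its entries. The other $2h$ entries are uniform on at least $(N/2)^{2h}$ tuples. By Lemma 12, at most $2^{2h}\cdot4\,h!\,(2N)^h$ of these tuples solve the equation. Its measure under $\mu$ is therefore $O(N^{-h})$.

The event is a disjoint union of patterns of size $k$. Under a spread distribution, its probability is at most

$$
4^{20L}\,O(N^{-h})=O(N^{320-h})=O(N^{-10}). \tag{5}
$$

Now suppose $|\operatorname{supp}v|>20L$. Choose pairs $\{i_k,j_k\}\in M$ with $v_{i_k}\ne v_{j_k}$, for $1\le k\le L$. Write $H(y)=\sum_iv_i\varphi(y_i)$. Exchanging pair $k$ adds

$$
\delta_k(y)=(v_{i_k}-v_{j_k})\big(\varphi(y_{j_k})-\varphi(y_{i_k})\big)
$$

to $H$. Let $\xi,\xi'$ be uniform in $\{0,1\}^L$, independent of each other and of $y$. By invariance and the Cauchy–Schwarz inequality,

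$$
\Pr[H(y)=b]^2
=\Big(\mathbb E_y\Pr_\xi\Big[H(y)+\sum_k\xi_k\delta_k(y)=b\Big]\Big)^2
\le\Pr\Big[\sum_k(\xi_k-\xi_k')\delta_k(y)=0\Big].
$$

The vectors $\xi,\xi'$ differ in fewer than $h$ places with probability at most $(L+1)^h2^{-L}=O(N^{-7})$. For any other fixed $\xi,\xi'$, the last event is an equation in the $\varphi(y_i)$ with between $2h$ and $2L$ nonzero coefficients, so (5) applies.

Thus $\Pr[H(y)=b]=O(N^{-7/2})$. This and (5) are both at most $N^{-3}$ for large $N$. ∎

### A.3 Proof of Lemma 8

For $\mathcal F\subseteq\mathcal E$, let $\Omega(\mathcal F)$ be the set of arrangements avoiding $\mathcal F$, and put $\omega(\mathcal F)=\mu(\Omega(\mathcal F))$. For a position or label $z$, let $\mathcal F-z$ consist of the patterns in $\mathcal F$ that do not involve $z$.

First suppose that no pattern of $\mathcal F$ shares a position or a label with a pattern $C$. We show that

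$$
\mu(C\cap\Omega(\mathcal F))\le\mu(C)\,\omega(\mathcal F). \tag{6}
$$

Let $C'$ be any pattern on the same positions as $C$. Choose a permutation $\psi$ of the labels that carries $C$ to $C'$ and fixes every label used by neither. If $y$ extends $C$, then $\psi\circ y$ extends $C'$. Outside the positions of $C$, each entry of $\psi\circ y$ is either unchanged or is a label of $C$.

So $y\mapsto\psi\circ y$ injects $C\cap\Omega(\mathcal F)$ into $C'\cap\Omega(\mathcal F)$. Averaging over $C'$ gives (6).

Next we prove, by induction on $|\mathcal F|$, that

$$
\omega(\mathcal F)\ge\tfrac12\,\omega(\mathcal F-z)\qquad\text{for every }z. \tag{7}
$$

Suppose (7) holds for a family $\mathcal G$ and all its subfamilies. Given a pattern $C$ of size $k$, remove its $k$ positions and $k$ labels one at a time, obtaining $\mathcal G'\subseteq\mathcal G$. Then (6) and (7) give

$$
\mu(C\cap\Omega(\mathcal G))\le\mu(C)\,\omega(\mathcal G')\le4^k\mu(C)\,\omega(\mathcal G). \tag{8}
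$$

If $\mathcal F-z=\mathcal F$, then (7) is trivial. Otherwise (8) applies to $\mathcal G=\mathcal F-z$ by induction, and

$$
\omega(\mathcal F)\ge\omega(\mathcal G)-\sum_{E\in\mathcal F\setminus\mathcal G}4^t\mu(E)\,\omega(\mathcal G)\ge\tfrac12\,\omega(\mathcal G).
$$

This proves (7). Removing all $N$ positions gives $\omega(\mathcal E)\ge2^{-N}>0$. Finally, (8) with $\mathcal G=\mathcal E$ is the spread condition. ∎
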